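# Equilibrium Computation of Generalized Nash Games: Existence Suffices for Analytic Games, but Not for Smooth Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an equilibrium of a generalized Nash game can be computed when only its existence is known. For real-analytic data the answer is yes. One deterministic algorithm, which sees only function values, converges to an equilibrium of every analytic player-convex game that has one. It assumes no constraint qualification, Lagrange multipliers, monotonicity, error bound or boundedness of the strategy sets. Its error after $t$ evaluations is eventually at most $\exp(-e^{ct})$, where $c>0$ depends on the game, and this form of the rate is optimal. A second version solves semi-algebraic and other tame games at a polynomial rate. On bounded strategy sets, convexity can be dropped, and equilibrium can be replaced by any solution concept written with inequalities and quantifiers. For $C^\infty$ data the answer is no. Every measurable randomized algorithm fails almost surely on some two-player convex game with exactly one equilibrium, even if every function in the game has the Kurdyka–Łojasiewicz property.

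## 1 Introduction

In a *generalized Nash equilibrium problem* (GNEP), each player $\nu=1,\dots,N$ takes the rivals' strategies $x^{-\nu}$ as given and solves

$$
\min_{x^\nu\in\mathcal X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g_i^\nu(x^\nu,x^{-\nu})\le0,\quad i=1,\dots,m_\nu. \tag{1}
$$

Each $\mathcal X_\nu$ is a closed box with nonempty interior, possibly unbounded, and $X=\prod_\nu\mathcal X_\nu\subseteq\mathbb R^n$. The constraints need not be shared. We call the functions $\theta_\nu,g_i^\nu$ the *data*. The game is *player-convex* if the functions of each player $\nu$ are convex in $x^\nu$.

**Definition 1.** A point $x\in X$ is an *equilibrium* if $x^\nu$ is a global solution of (1) for every $\nu$.

Kim [16] set the goal of computing an equilibrium of a general player-convex game whenever one exists, with no bound on the strategies or the multipliers. The Kurdyka–Łojasiewicz (KŁ) property, which holds for semi-algebraic and analytic functions, was to give convergence of the whole sequence. We show that this goal can be reached for those two classes, even without multipliers. We also show that existence and the KŁ property alone are insufficient.

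**Definition 2.** Data on a compact box are *tame* if they are Lipschitz and definable in a common polynomially bounded o-minimal expansion of the real field [8]. They are *analytic* if they extend analytically to a neighborhood of the box. On an unbounded box, these properties are required on every compact sub-box.

Analytic data are tame, as are locally Lipschitz semi-algebraic or subanalytic data.

### 1.1 Motivating Examples

Three polynomial games show why the usual measures of progress are inadequate.

**Example 1 (No approximate KKT points).** Two players choose $x_1,x_2\in\mathbb R$, and both minimize $(x_1-1)^2+(x_2-1)^2$. Their constraints are

$$g^1=(x_1-x_2)^2\le0,\qquad g^2=(x_1-x_2)^2+x_1^2\le0 .$$

The origin is the only equilibrium. The derivatives of the two Lagrangians in the players' own variables are

$$2(x_1-1)+2\lambda_1(x_1-x_2),\qquad 2(x_2-1)+2\lambda_2(x_2-x_1).$$

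If $x_1,x_2\le1/2$ and $\lambda\ge0$, one of them is at most $-1$. So no method that drives the Karush–Kuhn–Tucker (KKT) residual to zero can approach the equilibrium. This phenomenon was found by Bueno, Haeser and Rojas [5].

**Example 2 (No single merit function).** Player 1 chooses $x_1\in[0,1]$ and has constant cost. Player 2 maximizes $x_2\in[0,1]$ subject to $x_1x_2\le0$. The equilibria are $(0,1)$ and the points $(x_1,0)$ with $x_1>0$. This set is not closed, so it is not the zero set of a continuous function.

**Example 3 (No simultaneous descent).** Take inactive constraints and

$$\theta_1=\tfrac12(x_1-2x_2)^2+\tfrac12x_2^2,\qquad \theta_2=\tfrac12(x_2-2x_1)^2+\tfrac12x_1^2 .$$

Both costs are strongly convex, and the origin is the only equilibrium. At $(a,a)$ with $a>0$, each player's own derivative is $-a$. With equal parameters for the two players, the primal step of [16] moves to $(b,b)$ with $b>a$, and both costs rise from $a^2$ to $b^2$. Thus the descent asserted in [16, Lemma 2(b)], on which the convergence analysis there rests, fails. We use no result of that paper.

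### 1.2 Literature Review

Penalty, interior-point and augmented Lagrangian methods for non-shared constraints [10, 7, 14, 20] aim at KKT points, and their guarantees use constraint qualifications or nonsingularity conditions. The recent method of Diao, Dai and Zhang [6] converges globally under a monotonicity-type condition on the KKT system. Local quadratic convergence is known under regularity or error bounds for that system [9, 6]. Games given explicitly by polynomials can be solved by quantifier elimination or, given multiplier expressions, by moment relaxations [23]. These two approaches do not apply to general analytic functions known through their values.

Our tools come from tame geometry. Łojasiewicz inequalities have long been used in place of constraint qualifications in exact penalization [18]. Gao, Avigad and Clarke [12] translate quantifiers into minima and maxima to decide formulas up to a perturbation. We change the rule for the universal quantifier to obtain an exact characterization.

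Our fast rate uses Gabrielov's complement theorem [11] and Wilkie's desingularization argument [24], which resembles numerical deflation [17]. Macintyre and Wilkie [19] combine nonsingular systems with Newton approximation in a conditional decision procedure. D. J. Miller [22] characterizes decidability for quasianalytic functions through two oracles; this is the closest predecessor of our Corollary 1. Discarding hypotheses until one survives is Gold's identification by enumeration [13].

On the negative side, non-shared constraints cause PPAD-hardness even for bilinear costs [2]. Closest to our impossibility theorem is the work of Bolte, Lê, Pauwels and Vaiter [3]. They encode lower semicontinuous minimization in smooth bilevel programs and note that non-Borel sets can arise there. The solvability complexity index [1] classifies problems by the number of nested limits they need. For our smooth games, no number suffices.

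### 1.3 Our Contributions

- We construct an explicit sequence of merit functions for any solution concept. Their zeros are always solutions, and for tame data every solution is such a zero (Theorem 1).
- We give an algorithm that converges, with finite length, whenever a tame problem has a solution. For analytic data its error decreases doubly exponentially in the number of evaluations (Theorems 3 and 4). To our knowledge, this is the first convergence theorem for analytic GNEPs that assumes nothing about the equilibria except that one exists.
- We show that the doubly exponential rate is optimal (Theorem 5), and that no convergent algorithm exists for $C^\infty$ games (Theorem 6).

These results concern solvability and asymptotic rates. The algorithm is centralized and begins with a search whose length we do not bound. We make no claim of practical efficiency.

### 1.4 Notation and Outline of the Paper

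We write $I=[0,1]$ and $[a]^+=\max(a,0)$, and $\|\cdot\|$ is the maximum norm. For $1/h\in\mathbb N$, the grid of mesh $h$ is $I_h=\{0,h,\dots,1\}$. One *evaluation* returns the values of all the data at one point. Arithmetic is exact.

Section 2 constructs the merit functions. Sections 3 and 4 describe and analyze the algorithm, and Section 5 gives the lower bounds. The proofs are in the Appendix.

## 2 Merit Function Formulation

Until Theorem 4, the domain is compact and rescaled to $I^n$. The data are denoted by $f_1,\dots,f_m:I^n\to\mathbb R$.

### 2.1 Solution Concepts

An *atom* is an inequality $P\ge0$ or $P>0$. Here $P$ is a rational polynomial in finitely many variables $w_s\in I$ and in values $f_i(w_{s_1},\dots,w_{s_n})$.

**Definition 3.** A *solution concept* is a formula $\varphi(x)$ with free variables $x\in I^d$, built from atoms by $\wedge$, $\vee$, $\exists y\in I$ and $\forall y\in I$. A *solution* is a point at which it holds.

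Negations and implications may also be used, since negations can be moved into the atoms. Equilibrium is the concept

$$
E(x):\quad\bigwedge_\nu\Big(g^\nu(x)\le0\ \wedge\ \forall y^\nu\,\Big[\theta_\nu(y^\nu,x^{-\nu})\ge\theta_\nu(x)\ \vee\ \bigvee_i g_i^\nu(y^\nu,x^{-\nu})>0\Big]\Big).
$$

An equilibrium of least total cost is described by

$$E(x)\wedge\forall y\,\Big[E(y)\Rightarrow\sum_\nu\theta_\nu(x)\le\sum_\nu\theta_\nu(y)\Big].$$

Other examples are Pareto-optimal equilibria, solutions of quasi-variational inequalities, and optimistic or pessimistic multi-leader–follower equilibria.

### 2.2 The Merit Functions

The difficulty lies in the strict inequalities. A profitable deviation must violate a constraint, but it may do so by an arbitrarily small margin. We therefore allow the required margin to vanish polynomially at finitely many points, and we check those points separately.

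For an integer $\ell\ge1$ and a margin $\delta\in I$, define $T_\ell^\varphi(x,\delta)$ recursively by

$$
T_\ell^{P\ge0}=[-P]^+,\qquad T_\ell^{P>0}=[\delta-P]^+,
$$

$$
T_\ell^{\varphi\wedge\psi}=\max(T_\ell^\varphi,T_\ell^\psi),\qquad T_\ell^{\varphi\vee\psi}=\min(T_\ell^\varphi,T_\ell^\psi),\qquad T_\ell^{\exists y\,\psi}(x,\delta)=\min_{y\in I}T_\ell^\psi(x,y,\delta),
$$

$$
T_\ell^{\forall y\,\psi}(x,\delta)=\min_{a\in I^\ell}\max\Big\{\max_{i\le\ell}T_\ell^\psi(x,a_i,\delta),\ \max_{y\in I}T_\ell^\psi\Big(x,y,\delta\prod_{i=1}^{\ell}|y-a_i|\Big)\Big\}. \tag{2}
$$

A quantifier over a vector is treated one coordinate at a time. The *merit function of order $\ell$* is

$$M_\ell(x)=T_\ell^\varphi(x,1/\ell).$$

For example, $0$ maximizes $y$ subject to $y^2\le0$, although no multiplier exists. Optimality reads $\forall y\,(y\le0\vee y^2>0)$, and rule (2) certifies it with $a_1=a_2=0$.

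### 2.3 Equivalence between Zeros of the Merit Functions and Solutions

**Theorem 1.** *Let $\varphi$ be a solution concept.*

*(a) For all continuous data, every zero of every $M_\ell$ is a solution.*

*(b) For tame data, every solution is a zero of $M_\ell$ for all large $\ell$.*

*Proof.* See Appendix A.1.

To compute with $M_\ell$, round $x$ to a nearest point of $I_h^d$ and restrict every minimum and maximum over $I$ to $I_h$. Call the result $M_\ell^h(x)$. The $(1+1/h)^n$ evaluations on $I_h^n$ determine $M_\ell^h$ everywhere.

**Lemma 1.** *For Lipschitz data and each $\ell$, there is $K>0$ such that, for all $x,x',h$,*

$$
|M_\ell(x)-M_\ell(x')|\le K\|x-x'\|,\qquad |M_\ell^h(x)-M_\ell(x)|\le Kh. \tag{3}
$$

*Proof.* See Appendix A.2.

## 3 Algorithm

### 3.1 Motivation: A Substitute for the KKT System

In Example 1, Newton's method cannot be applied to the KKT system. However, the equilibrium is a nonsingular zero of another system, namely $\partial_1g^1=\partial_1g^2=0$. Every solvable analytic problem has a system of this kind.

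Let $\mathcal A_e$ be the ring of rational polynomials in $w_1,\dots,w_e$ and in the values $\partial^\alpha f_i(w_{s_1},\dots,w_{s_n})$. It is closed under partial differentiation. Its elements are given by countably many expressions, which can be listed without knowing the data.

**Theorem 2.** *Suppose the data are analytic and $\varphi$ has a solution. Then there are $e\ge d$, $F\in(\mathcal A_e)^e$ and $w^*\in I^e$ such that $F(w^*)=0$, the Jacobian $F'(w^*)$ is invertible, and the first $d$ coordinates of $w^*$ form a solution.*

*Proof.* See Appendix B.

The right system depends on the game, and its other zeros need not give solutions. We use the merit functions to reject wrong choices. The grid for this check may be refined very slowly, so checking does not spoil the speed of Newton's method.

### 3.2 Construction of the Trials

A *trial* specifies positive integers $\ell$ and $j$, a rational point $w^0\in I^e$, radii $r_k$, meshes $h_k$, and a step rule. We write $x^k$ for the first $d$ coordinates of $w^k$.

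A **grid trial** has $e=d$ and one further integer $q\ge1$. It uses

$$r_k=2^{-k}/j,\qquad h_k=r_k^q .$$

The point $w^{k+1}$ minimizes $M_\ell^{h_k}$ over the points of $I_{h_k}^d$ within distance $2r_k$ of $w^k$.

A **Newton trial** specifies $e\ge d$ and a system $F\in(\mathcal A_e)^e$. It uses

$$r_k=2^{-2^k}/j,\qquad h_k=2^{-\lfloor\log_2(k+1)/n\rfloor},\qquad w^{k+1}=\mathcal P_{I^e}\big[w^k-\widehat J_k^{-1}\widehat F_k\big],$$

where $\mathcal P_{I^e}$ is the coordinatewise projection. To obtain $\widehat F_k$ and $\widehat J_k$, replace each derivative of the data in $F(w^k)$ and $F'(w^k)$ by a one-sided finite difference with increment $r_k^2$. The difference is taken forward in coordinates that are at most $1/2$, and backward in the others. The step is undefined if a node leaves $I^n$ or $\widehat J_k$ is singular.

Each kind of trial forms a countable list, which we order once, independently of the data.

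### 3.3 Description of Algorithm

> **Algorithm 1 (Restarted trials).** Choose one of the two lists and take its first trial.
>
> **Step 1.** Set $k=0$ and start from the trial's point $w^0$.
>
> **Step 2.** Compute $w^{k+1}$ by the trial's step rule.
>
> **Step 3.** Test whether the step is defined and
> $$\|w^{k+1}-w^k\|\le2r_k,\qquad M_\ell^{h_k}(x^{k+1})\le jh_k. \tag{4}$$
>
> **Step 4.** If so, output $x^{k+1}$, increase $k$ by one, and return to Step 2. Otherwise take the next trial and return to Step 1.

Grid values are stored and reused. The algorithm is given no Lipschitz constant, Łojasiewicz exponent or o-minimal structure.

## 4 Convergence Analysis

We say that a trial *survives* if it passes Step 3 for every $k$. The analysis has two parts:

1. Every surviving trial converges to a solution (Lemma 2).
2. If a solution exists, some trial survives (Lemma 3).

### 4.1 Key Properties of Algorithm 1

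**Lemma 2.** *Suppose the data are Lipschitz. In a surviving trial, $\{x^k\}$ has finite length and converges to a solution $\bar x$, with $\|x^k-\bar x\|\le4r_k$.*

*Proof.* See Appendix C.1.

**Lemma 3.** *Suppose a solution exists. For tame data, some grid trial survives. For analytic data, some Newton trial survives.*

*Proof.* See Appendix C.2.

### 4.2 Main Convergence Results

Let $x(t)$ be the last output produced with at most $t$ evaluations.

**Theorem 3 (Global Convergence and Rate).** *Let $\varphi$ be any solution concept that has a solution. Run Algorithm 1 either with grid trials on tame data, or with Newton trials on analytic data. Then the whole output sequence has finite length and converges to a solution $\bar x$. Moreover, there is $c>0$, depending on the problem, such that for all large $t$,*

$$
\|x(t)-\bar x\|\le
\begin{cases}
t^{-c}&\text{with grid trials},\\[2pt]
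\exp(-e^{ct})&\text{with Newton trials}.
\end{cases}
$$

*Proof.* See Appendix C.3.

For an unbounded box $X$, we merge into one list the trials for all truncations $X\cap[-R,R]^n$, $R\in\mathbb N$. Appendix C.4 gives the details.

**Theorem 4 (Generalized Nash Games).** *Suppose the GNEP (1) has an equilibrium, and either $X$ is bounded or the game is player-convex. Then the conclusions of Theorem 3 hold, for tame and analytic data respectively, and $\bar x$ is an equilibrium.*

*Proof.* See Appendix C.4.

Both motivating models of [16] are covered whenever they have an equilibrium. The power allocation game is analytic and player-convex, so no weak-interference condition is needed. The Arrow–Debreu game needs no survival assumption if its utilities and sets are described by analytic functions with the usual convexity.

**Corollary 1.** *For tame data on a bounded box, Algorithm 1 yields a sequence of answers to the question whether $\varphi$ has a solution, and all but finitely many answers are correct.*

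*Proof.* The concept $(b=1\wedge\varphi(x))\vee(b=0\wedge\forall y\,\neg\varphi(y))$ always has a solution $(x,b)$. Apply Theorem 3 and round the coordinate $b$. ∎

## 5 Lower Bounds

### 5.1 Optimality of the Rate

The next result follows the interpolation idea of Brent, Winograd and Wolfe [4]. It applies even if each query also returns first derivatives.

**Theorem 5.** *For every deterministic algorithm that queries values and first derivatives, there is a convex analytic problem with one player, one variable and a unique solution $x^*$, such that $|x(t)-x^*|\ge\exp(-6\cdot9^t)$ for all $t\ge1$.*

*Proof.* See Appendix D.1.

### 5.2 Impossibility for Smooth Games

Let $\mathcal J$ be the countable set of pairs $(i,J)$, where $i\ge1$ is an integer and $J=(m_J-\rho_J,m_J+\rho_J)$ is a rational interval with closure in $(0,1)$. Fix a smooth convex function $\sigma\ge0$ whose zero set is $(-\infty,0]$. For each $J$, fix a smooth function $\chi_J\ge0$ that is positive exactly on $J$.

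Each subset $A\subseteq\mathcal J$ defines two games. The constants $c_{iJ}>0$ are fixed so small that, for $A=\mathcal J$, the series below and all their derivatives converge absolutely and uniformly on compact sets.

**Family I.** Player 1 chooses $x_1\in[0,2]$ to minimize $(x_1-x_2-x_3)^2$. Player 2 chooses $(x_2,x_3)\in[0,2]\times[-1,1]$ to minimize $(x_2-x_1)^2+(x_3-1)^2$ subject to

$$\sigma(x_1-1)\,\sigma(x_3+1)+\sum_{(i,J)\in A}c_{iJ}\,\chi_J(x_1)\,\sigma(x_3-1/i)\le0 .$$

Each player's problem is always feasible and strongly convex, so best responses exist and are unique.

**Family II.** Player 1 chooses $(x_1,x_2,x_3)\in I^3$, and player 2 chooses $x_4\in I$. Both minimize $-x_4$ subject to the shared constraints

$$x_1^2-x_2\le0,\qquad x_3+\sum_{(i,J)\in A}c_{iJ}\,\sigma\big(\rho_J^2(x_4-1/i)-x_2+2m_Jx_1-m_J^2\big)\le0 .$$

Player 1 has the additional constraint $x_3+x_4\le0$. This is a jointly convex game with a common linear objective, modified by one non-shared linear inequality. None of its functions has a critical point, so each has the KŁ property.

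Both families satisfy Assumptions 1–3 of [16], coercivity being vacuous on compact sets. We do not assume that they have KKT points.

A *measurable algorithm* is any sequence of Borel maps $(A,\omega)\mapsto x^k\in X$, where $A\in\{0,1\}^{\mathcal J}$ and $\omega$ is a random seed in a standard probability space. The data depend continuously on $A$ in the $C^\infty$ topology. The definition therefore includes every method that queries derivatives of any order and processes them by Borel operations, with no limit on time or memory.

**Theorem 6.** *Fix either family. For every measurable algorithm there is a game in that family with exactly one equilibrium $x^*$, such that*

$$\Pr\big(x^k\to x^*\big)=0,\qquad \Pr\Big(\limsup_k\|x^k-x^*\|\ge\tfrac16\Big)\ge\tfrac12 .$$

*Proof.* See Appendix D.2.

Since $X$ is compact, the theorem also excludes the weaker guarantee that all limit points are equilibria. Pointwise limits of Borel maps are Borel, so nested limits do not help either.

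## 6 Conclusions

For analytic generalized Nash games that are player-convex or have bounded strategy sets, existence of an equilibrium suffices for global convergence at a doubly exponential rate. For smooth games, existence, uniqueness, convexity and the KŁ property together do not suffice for convergence at all. What makes the positive result possible is that, for tame data, the margins in strict inequalities vanish only polynomially. It remains open to identify large classes of degenerate games for which the system in Theorem 2 can be found efficiently.

## References

[1] J. Ben-Artzi, M. Colbrook, A. Hansen, O. Nevanlinna, M. Seidel. Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[2] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248.

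[3] J. Bolte, T. Lê, E. Pauwels, S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[4] R. Brent, S. Winograd, P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.* 20 (1973).

[5] L. F. Bueno, G. Haeser, F. N. Rojas. Optimality conditions and constraint qualifications for generalized Nash equilibrium problems and their practical implications. *SIAM J. Optim.* 29 (2019).

[6] R. Diao, Y.-H. Dai, L. Zhang. A sequential linear complementarity problem method for generalized Nash equilibrium problems. arXiv:2601.15742.

[7] A. Dreves, F. Facchinei, C. Kanzow, S. Sagratella. On the solution of the KKT conditions of generalized Nash equilibrium problems. *SIAM J. Optim.* 21 (2011).

[8] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[9] F. Facchinei, A. Fischer, M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Math. Program.* 146 (2014).

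[10] F. Facchinei, C. Kanzow. Penalty methods for the solution of generalized Nash equilibrium problems. *SIAM J. Optim.* 20 (2010).

[11] A. Gabrielov. Complements of subanalytic sets and existential formulas for analytic functions. *Invent. Math.* 125 (1996).

[12] S. Gao, J. Avigad, E. Clarke. Delta-decidability over the reals. *LICS* 2012.

[13] E. M. Gold. Language identification in the limit. *Inform. Control* 10 (1967).

[14] C. Kanzow, D. Steck. Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems. *SIAM J. Optim.* 26 (2016).

[15] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[16] J. G. Kim. Equilibrium computation of generalized Nash games: a new Lagrangian-based approach. *EC* 2021; arXiv:2106.00109.

[17] A. Leykin, J. Verschelde, A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* 359 (2006).

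[18] Z.-Q. Luo, J.-S. Pang, D. Ralph. *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, 1996.

[19] A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

[20] L. Mallma Ramirez, F. Navarro Rojas, A. Ramos. On stationary conditions and the convergence of augmented Lagrangian methods for generalized Nash equilibrium problems. Optimization Online, 2026.

[21] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68 (1994).

[22] D. J. Miller. Characterizing decidability in a quasianalytic setting. Preprint, 2010.

[23] J. Nie, X. Tang. Convex generalized Nash equilibrium problems and polynomial optimization. arXiv:2101.06504.

[24] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).

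# Appendix

## A Proofs of Results in Section 2

We use three facts about a polynomially bounded o-minimal expansion of the real field; see [8, Section 4] and, for (O2), [21].

- **(O1) Uniform finiteness.** If $u:S\times I\to\mathbb R$ is definable, the number of discontinuities of $u(x,\cdot)$ is bounded independently of $x\in S$.
- **(O2) Uniform exponent.** If $u:S\times(0,1)\to(0,\infty)$ is definable, there is an integer $p\ge1$ such that, for each $x\in S$, we have $u(x,\varepsilon)\ge\varepsilon^p$ for all sufficiently small $\varepsilon>0$. The threshold may depend on $x$.
- **(O3) Łojasiewicz inequality.** If $u,v\ge0$ are continuous and definable on a compact set, and $v$ vanishes wherever $u$ does, then $v^b\le Cu$ for some integer $b\ge1$ and some $C>0$.

### A.1 Proof of Theorem 1

By induction on the formula, $T_\ell^\varphi$ is continuous, nonnegative and nondecreasing in $\delta$. For tame data it is definable. It is also nonincreasing in $\ell$. To see this for (2), take $a_{\ell+1}=a_\ell$ and use $|y-a_\ell|\le1$ together with monotonicity in $\delta$.

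We prove two claims by induction on $\varphi$.

**(i)** If $T_\ell^\varphi(x,\delta)=0$ for some $\delta>0$, then $\varphi(x)$ holds.

**(ii)** For tame data there is $\ell_0$, independent of $x$, such that $\varphi(x)$ implies $T_{\ell_0}^\varphi(x,\delta)=0$ for some $\delta>0$.

Both claims are immediate for atoms. They pass to conjunctions and disjunctions by monotonicity in $\ell$ and $\delta$. They pass to existential quantifiers because the minimum over $I$ is attained. It remains to treat $\varphi=\forall y\,\psi$.

For (i), let $a$ attain the minimum in (2), and let $y\in I$. If $y$ is one of the $a_i$, then $T_\ell^\psi(x,y,\delta)=0$. Otherwise $\delta'=\delta\prod_i|y-a_i|$ is positive and $T_\ell^\psi(x,y,\delta')=0$. In both cases $\psi(x,y)$ holds.

For (ii), let $\ell_1$ be the order supplied for $\psi$, and let $S$ be the definable set on which $\varphi$ holds. On $S\times I$ put

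$$u(x,y)=\max\{\delta\in I:\ T_{\ell_1}^\psi(x,y,\delta)=0\}.$$

This function is definable, and it is positive by the induction hypothesis. By monotonicity,

$$T_\ell^\psi(x,y,\delta)=0\qquad\text{whenever }\ell\ge\ell_1\text{ and }0\le\delta\le u(x,y). \tag{5}$$

Let $s$ be the bound in (O1). Apply (O2) to the functions $u(x,b\pm\varepsilon)$, with parameters $(x,b)\in S\times I$ and with value $1$ when $b\pm\varepsilon\notin I$. This gives one integer $p$ such that, for every $(x,b)$,

$$u(x,y)\ge|y-b|^p\qquad\text{for all }y\in I\text{ near }b. \tag{6}$$

Set $\ell_0=\max(\ell_1,sp)$ and fix $x\in S$. Form $a\in I^{\ell_0}$ by listing each discontinuity of $u(x,\cdot)$ $p$ times and filling the remaining entries arbitrarily. Put $\Pi(y)=\prod_i|y-a_i|$.

Every factor of $\Pi$ is at most $1$. Hence (6) gives $\Pi(y)\le u(x,y)$ on a relatively open set containing the discontinuities. On the compact complement of this set, $u(x,\cdot)$ is continuous and positive. So there is $\delta\in(0,1]$ with

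$$\delta\,\Pi(y)\le u(x,y)\ \text{ for all }y\in I,\qquad \delta\le u(x,a_i)\ \text{ for all }i.$$

By (5) and (2), $T_{\ell_0}^\varphi(x,\delta)=0$. This completes the induction.

Part (a) follows from (i). Part (b) follows from (ii) by taking $\ell\ge\max(\ell_0,1/\delta)$. ∎

### A.2 Proof of Lemma 1

Unfold the recursion. The function $M_\ell$ is built from finitely many functions $[-P]^+$ and $[\delta'-P]^+$, where $\delta'$ is $1/\ell$ times a product of factors $|y-a_i|$. These functions have a common Lipschitz constant $L$ in all their variables.

They are combined by finitely many minima and maxima, each over a finite set or over one variable in $I$. These operations preserve the Lipschitz constant and do not increase uniform errors. Restricting one variable to $I_h$ adds an error of at most $Lh$, and so does rounding $x$. This proves (3). ∎

## B Proof of Theorem 2

Call a set *basic* if it has the form

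$$Y=\{w\in I^e:\ P_1(w)=\dots=P_a(w)=0,\ Q_1(w)>0,\dots,Q_b(w)>0\},\qquad P_i,Q_i\in\mathcal A_e .$$

Gabrielov's theorem [11] states that, for data analytic near the cube, the finite unions of coordinate projections of basic sets are closed under complementation in the cube. They are clearly also closed under union, intersection and projection. By induction on $\varphi$, the solution set is such a union.

We may therefore choose a basic set $Y$ whose projection onto the first $d$ coordinates consists of solutions, and a point $\bar w\in Y$. The rest of the proof adapts the argument of [24].

Let $\mathcal I=\{P\in\mathcal A_e:P(\bar w)=0\}$, an ideal of $\mathcal A_e$. Choose $F_1,\dots,F_s\in\mathcal I$ whose gradients at $\bar w$ form a basis of the span of $\{\nabla P(\bar w):P\in\mathcal I\}$. For ease of notation, assume that

$$\Delta=\det\frac{\partial(F_1,\dots,F_s)}{\partial(w_1,\dots,w_s)}$$

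is nonzero at $\bar w$, with $\Delta=1$ if $s=0$. Near $\bar w$, the set $\{F_1=\dots=F_s=0\}\subseteq\mathbb R^e$ has an analytic parametrization $\gamma(v)$ by the remaining coordinates $v=(w_{s+1},\dots,w_e)$. Write $\bar w=\gamma(\bar v)$.

We claim that $P\circ\gamma$ vanishes near $\bar v$ for each $P\in\mathcal I$. For $i>s$ and $P\in\mathcal A_e$, define

$$D_iP=\det\frac{\partial(F_1,\dots,F_s,P)}{\partial(w_1,\dots,w_s,w_i)}\in\mathcal A_e .$$

Implicit differentiation and the Schur complement formula give $\partial_i(P\circ\gamma)=(D_iP/\Delta)\circ\gamma$. Consequently,

$$\partial_i\Big(\frac{P}{\Delta^k}\circ\gamma\Big)=\frac{\Delta\,D_iP-kP\,D_i\Delta}{\Delta^{k+2}}\circ\gamma .$$

If $P\in\mathcal I$, then $\nabla P(\bar w)$ is a combination of $\nabla F_1(\bar w),\dots,\nabla F_s(\bar w)$. Thus $D_iP\in\mathcal I$, and the numerator above lies in $\mathcal I$. By induction, all derivatives of $P\circ\gamma$ vanish at $\bar v$. Analyticity proves the claim.

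Now consider the finitely many functions $P_i$, $Q_i$, $w_i$ and $1-w_i$. Those that vanish at $\bar w$ vanish along $\gamma$ near $\bar v$, by the claim. The others keep their signs. Hence $\gamma(v)\in Y$ for $v$ near $\bar v$.

Choose such a $v^*$ with rational coordinates and $\Delta(\gamma(v^*))\ne0$. Put $w^*=\gamma(v^*)$ and

$$F=(F_1,\dots,F_s,\ w_{s+1}-v^*_{s+1},\dots,w_e-v^*_e).$$

Then $w^*\in Y$, $F(w^*)=0$, and $\det F'(w^*)=\Delta(w^*)\ne0$. If $s=e$, this simply means $w^*=\bar w$. ∎

## C Proofs of Results in Section 4

### C.1 Proof of Lemma 2

In both kinds of trial, $r_{k+1}\le r_k/2$ and $h_k\to0$. The first test in (4) gives

$$\sum_{i\ge k}\|x^{i+1}-x^i\|\le4r_k .$$

So the sequence has finite length and a limit $\bar x$ with the stated bound. The second test and (3) give $M_\ell(x^{k+1})\le(j+K)h_k\to0$. Hence $M_\ell(\bar x)=0$, and $\bar x$ is a solution by Theorem 1(a). ∎

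### C.2 Proof of Lemma 3

*Grid trials.* By Theorem 1(b), $Z=\{M_\ell=0\}$ is nonempty for some $\ell$. By (O3),

$$\operatorname{dist}(x,Z)^b\le CM_\ell(x)\qquad(x\in I^d).$$

Take $q=b+1$, an integer $j\ge\max(2K,\,3\cdot2^bCK)$, and a rational $x^0\in I^d$ within distance $r_0$ of $Z$.

Suppose $\operatorname{dist}(x^k,Z)\le r_k$, and round a nearest point of $Z$ to the grid. The rounded point lies within $r_k+h_k\le2r_k$ of $x^k$, and its value of $M_\ell^{h_k}$ is at most $2Kh_k$ by (3). The minimizer $x^{k+1}$ therefore passes (4) and satisfies $M_\ell(x^{k+1})\le3Kh_k$. Since $r_k\le1/j$,

$$\operatorname{dist}(x^{k+1},Z)^b\le3CKr_k^{b+1}\le(r_k/2)^b=r_{k+1}^b .$$

By induction, the trial survives.

*Newton trials.* Take $F$ and $w^*$ from Theorem 2, and let $x^*$ be the corresponding solution. By Theorem 1(b), $M_\ell(x^*)=0$ for some $\ell$.

Suppose $\|w^k-w^*\|\le r_k$, with $r_k$ sufficiently small. All finite-difference nodes then lie in $I^n$, and

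$$\widehat F_k=F(w^k)+O(r_k^2),\qquad \widehat J_k=F'(w^k)+O(r_k^2).$$

Here and below the constants do not depend on $j$ or $k$. In particular, $\widehat J_k^{-1}$ exists and is uniformly bounded. Taylor's formula gives

$$w^k-\widehat J_k^{-1}\widehat F_k-w^*=\widehat J_k^{-1}\big[F'(w^k)(w^k-w^*)-F(w^k)+O(r_k^2)\big]=O(r_k^2).$$

Projection onto $I^e$ does not increase the distance to $w^*$. So there are $C,\bar r>0$ such that $\|w^{k+1}-w^*\|\le Cr_k^2$ whenever $\|w^k-w^*\|\le r_k\le\bar r$.

Choose $j\ge\max(C,\,1/\bar r,\,2K)$ and a rational $w^0\in I^e$ within $r_0$ of $w^*$. Since $r_{k+1}=jr_k^2$, induction gives $\|w^k-w^*\|\le r_k$ for all $k$. The first test in (4) follows. For the second, note that $r_{k+1}\le1/(k+1)\le h_k$. Then (3) gives

$$M_\ell^{h_k}(x^{k+1})\le Kh_k+Kr_{k+1}\le jh_k .$$

So the trial survives. ∎

### C.3 Proof of Theorem 3

By Lemma 3, the list has a first surviving trial. The earlier trials use finitely many evaluations and produce finitely many outputs. Lemma 2 therefore gives finite length and convergence to a solution.

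In a grid trial, steps $0,\dots,k$ use $O(r_k^{-qn})$ evaluations. If step $k$ is the first one not completed within $t$ evaluations, then $r_k=O(t^{-1/(qn)})$. The current error is at most $4r_k$, so any $c<1/(qn)$ works.

In a Newton trial, each step uses a fixed number of evaluations for its finite differences. The grids in the tests are nested, so the tests in steps $0,\dots,k$ together use at most

$$(1+1/h_k)^n\le2^n(k+1)$$

evaluations. Hence, for some $c'>0$ and all large $t$, at least $c't$ steps of the surviving trial are completed. The error is then at most $4\cdot2^{-2^{c't}}$, and any $c<c'\log2$ works. ∎

### C.4 Proof of Theorem 4

If $X$ is bounded, rescale it and apply Theorem 3 to the concept $E$.

Otherwise, consider the integers $R$ for which $X^R=X\cap[-R,R]^n$ has nonempty interior. Let $\varphi_R(x)$ say that $x$ is an equilibrium of the game restricted to $X^R$ and that $\|x\|<R$. After rescaling $X^R$ to $I^n$, the last condition only excludes certain faces of the cube. Thus $\varphi_R$ is a solution concept.

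If $\varphi_R(x)$ holds, each $x^\nu$ is a local solution of (1). By player-convexity it is a global solution, so $x$ is an equilibrium. Conversely, every equilibrium satisfies $\varphi_R$ for large $R$.

Merge the trials for all the $\varphi_R$ into one list. By Lemma 3 some trial survives, and by Lemma 2 every surviving trial converges to an equilibrium. The argument of Appendix C.3 now applies unchanged. ∎

## D Proofs of Results in Section 5

### D.1 Proof of Theorem 5

The problem is to minimize $-x$ over $[-1,1]$ subject to $g(x)\le0$. We may assume that the outputs lie in $[-1,1]$. List the queries and outputs alternately as $\xi_1,\xi_2,\dots$, so that $x(t)=\xi_{2t}$.

Start with $g_0(x)=x+x^2/4$. Given $g_{k-1}$, let $\xi_k$ be the next point produced by the algorithm, and set

$$P_k(x)=\prod_{i<k}(x-\xi_i)^2,\qquad g_k=g_{k-1}+\eta_kP_k .$$

Choose $\eta_k\in\{0,100^{-k}\}$ so that $|g_k(\xi_k)|\ge\frac12100^{-k}P_k(\xi_k)$. Later corrections change neither the value nor the derivative at $\xi_k$. The algorithm therefore produces the same points for $g=\lim_kg_k$.

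On the complex disc $|z|<2$, the function $g-g_0$ is holomorphic and bounded by $\sum_k100^{-k}9^{k-1}=1/91$. Cauchy's estimates give $0<g'\le2$ and $g''>0$ on $[-1,1]$. Also $g(-1)<0<g(1)$. Hence the unique solution is the root $x^*$ of $g$.

Put $e_k=|\xi_k-x^*|$ and $d_k=\min(1,e_1,\dots,e_k)$, with $d_0=1$. Then $2e_k\ge|g(\xi_k)|$. If $e_k<d_{k-1}/2$, then $d_k=e_k$ and $|\xi_k-\xi_i|\ge d_i/2$ for all $i<k$. Otherwise $d_k\ge d_{k-1}/2$. In both cases,

$$d_k\ge\tfrac14\,100^{-k}\prod_{1\le i<k}(d_i/2)^2 .$$

So $s_k=\sum_{1\le i\le k}\log(2/d_i)$ satisfies $s_k\le3s_{k-1}+7k$. It follows that $s_k\le6\cdot3^k$, and hence $e_k\ge\exp(-6\cdot3^k)$. Take $k=2t$. ∎

### D.2 Proof of Theorem 6

**Step 1: The equilibria.** Let $U_1\supseteq U_2\supseteq\cdots$ be open subsets of $(0,1)$, and put $A=\{(i,J):\overline J\subseteq U_i\}$. We claim that the equilibria are exactly

$$(s,s,0)\ \text{ in Family I},\qquad (s,s^2,0,0)\ \text{ in Family II},\qquad s\in\bigcap_iU_i. \tag{7}$$

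In Family I, player 2's best response is $(x_2,x_3)=(x_1,\beta(x_1))$, where

$$\beta(s)=\begin{cases}\inf\big(\{1\}\cup\{1/i:s\in U_i\}\big),&s\le1,\\-1,&s>1.\end{cases}$$

The number $x_1+\beta(x_1)$ always lies in $[0,2]$, so it is player 1's best response. Equilibrium thus means $\beta(x_1)=0$, that is, $x_1\in\bigcap_iU_i$.

In Family II, the points feasible for both players are those with $x_3=x_4=0$ and $x_2\ge x_1^2$. Player 1's cost does not depend on that player's variables. At such a point, player 2 can raise $x_4$ up to

$$\inf\Big(\{1\}\cup\Big\{\frac1i+\frac{x_2-x_1^2+(x_1-m_J)^2}{\rho_J^2}:(i,J)\in A\Big\}\Big).$$

The point is an equilibrium exactly when this infimum is zero. If it is zero, then $x_2=x_1^2$, since $\rho_J<1$. Moreover, $x_1\in J$ for pairs $(i,J)\in A$ with arbitrarily large $i$, so $x_1\in\bigcap_iU_i$.

Conversely, let $x_2=x_1^2$ and $x_1\in U_i$. Fix a sufficiently small rational radius and let the rational center tend to $x_1$. This shows that the infimum is at most $1/i$, and (7) follows.

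**Step 2: A universal family.** Let $\mathcal C=\{0,1\}^{\mathbb N}$. Recall that a $G_\delta$ set is a countable intersection of open sets. We use two classical facts [15, Theorems 22.3 and 13.7].

- There is a $G_\delta$ set $W\subseteq\mathcal C\times(\mathcal C\times(0,1))$ whose sections $W_z$, $z\in\mathcal C$, include every $G_\delta$ subset of $\mathcal C\times(0,1)$.
- Every Borel subset of $\mathcal C$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.

The diagonal set $D=\{(z,s):(z,z,s)\in W\}$ is $G_\delta$. Write $D=\bigcap_iV_i$ with $V_i$ open and decreasing, and define

$$A(z)=\{(i,J):\{z\}\times\overline J\subseteq V_i\}.$$

Since $\overline J$ is compact, each condition $(i,J)\in A(z)$ is open in $z$. So $z\mapsto A(z)$ is Borel. By (7), the first coordinate maps the equilibria of the game $A(z)$ bijectively onto $D_z=\{s:(z,s)\in D\}$.

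**Step 3: Diagonalization.** Given a measurable algorithm, put $\tau(z,\omega)=\limsup_kx_1^k(A(z),\omega)$. This function is Borel. By Fubini's theorem, so are

$$p(z)=\Pr\big(\tau(z,\cdot)\in D_z\big),\qquad q(z)=\Pr\big(\tau(z,\cdot)\le\tfrac12\big).$$

Define the disjoint Borel sets

$$B_1=\{z:p(z)=0,\ q(z)\ge\tfrac12\},\qquad B_2=\{z:p(z)=0,\ q(z)<\tfrac12\}.$$

Let $N_1$ and $N_2$ be the sets of irrational numbers in $(2/3,1)$ and $(0,1/3)$, respectively. Each is homeomorphic to $\mathbb N^{\mathbb N}$. For $a=1,2$, there is therefore a relatively closed set $L_a\subseteq N_a$ and a continuous bijection $\pi_a:L_a\to B_a$.

The set $H_a=\{(\pi_a(s),s):s\in L_a\}$ is closed in $\mathcal C\times N_a$, and hence is $G_\delta$ in $\mathcal C\times(0,1)$. Thus $H=H_1\cup H_2$ is $G_\delta$. Its section $H_z$ is a single point of $N_a$ if $z\in B_a$, and is empty if $p(z)>0$.

Choose $z_0$ with $W_{z_0}=H$. Then $D_{z_0}=H_{z_0}$. If $p(z_0)>0$, this set is empty, which contradicts the definition of $p$. Hence $p(z_0)=0$ and $z_0\in B_1\cup B_2$. So the game $A(z_0)$ has exactly one equilibrium $x^*$.

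Convergence to $x^*$ would imply $\tau(z_0,\omega)\in D_{z_0}$, and this event has probability zero.

Finally, if $z_0\in B_1$, then $x_1^*>2/3$, while $\tau\le1/2$ with probability at least $1/2$. If $z_0\in B_2$, then $x_1^*<1/3$, while $\tau>1/2$ with probability greater than $1/2$. In either case,

$$\limsup_k\|x^k-x^*\|\ge|\tau(z_0,\omega)-x_1^*|\ge\tfrac16$$

with probability at least $1/2$. ∎
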